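# On exact pseudovalues and asymptotic equivalence in sequentially designed regression

Claude

*Autonomous unpublished manuscript*

**Summary.** We study nonparametric regression in which every design point may depend on the earlier responses, as in stochastic approximation, active learning and bandit problems. The classical reductions to the Gaussian model process a complete sample from a prescribed design, so they cannot be used here. We show that, after a burn-in of $m$ observations, responses from one regular family can be replaced, one by one and as they arrive, by pseudovalues which follow any other regular family with smaller Fisher information. The total variation error for the *whole infinite sequence* is $O(m^{-c})$, uniformly over the signals and over all design rules. The result holds for Hölder classes of smoothness $\alpha>d/2$ in any dimension $d$, and for balls in a wide class of reproducing kernel Hilbert spaces.

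For median regression with unknown, possibly heavy-tailed noises, whose densities take a common value at least $p$ at zero, we obtain pseudovalues $Y_k=\theta(x_k)+\sigma Z_k$. Here the $Z_k$'s are standard Gaussian, there is no rest term, and $\sigma$ is any number above $1/(2p)$. Neither the threshold $d/2$ nor the constant $1/(2p)$ can be improved.

*AMS 2020 subject classifications.* Primary: 62B15, 62L05; secondary: 62G08, 62G35, 62L20.

*Key words and phrases:* adaptive design, comparison of experiments, median regression, pseudovalues, recursive algorithm.

## 1 Introduction

Let an unknown signal $\theta:\mathcal X\to J$, where $J$ is a compact interval, be observed through the responses

$$X_k\sim P_{\theta(x_k)},\qquad k=1,2,\dots \tag{1}$$

Here $(P_\vartheta)$ is a known family, and (1) is the conditional law given $x_k$ and the whole past. The points $x_k$ come from a *design rule*, that is, an arbitrary randomized way of choosing the next point from the earlier points and responses. Deterministic and independent random designs are special cases. All spaces are standard Borel and all maps are jointly measurable.

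Our second model is the median regression

$$X_k=\theta(x_k)+\xi_k,\qquad k=1,2,\dots \tag{2}$$

Given $x_k$ and the past, $\xi_k$ has an unknown density $f_k$, which may depend on them. For given positive $p$ and $L_\xi$ we assume:

N1. $f_k$ has zero median, and $f_k(0)=f_0$ for an unknown constant $f_0\ge p$;

N2. $|f_k(u)-f_k(v)|\le L_\xi|u-v|$ for $u,v\in\mathbb R$.

The signal belongs to a class $\Theta$ with the following properties, for some $R,A\ge1$ and $D\ge0$:

F1. there is a map $\varphi:\mathcal X\to\ell^2$ with $|\varphi(x)|\le1$ such that each $\theta\in\Theta$ has the form $\theta(x)=\langle w,\varphi(x)\rangle$ with $|w|\le R$;

F2. for each $0<r\le1$ there is a map $\pi_r:\mathcal X\to\mathcal X$ with at most $(A/r)^D$ values such that $|\varphi(x)-\varphi(\pi_rx)|\le r$.

These conditions hold for finite $\mathcal X$, for linear models, and for balls in the Hilbert space of a Matérn or Gaussian kernel on $[0,1]^d$. They also hold for a Hölder ball $\mathcal H_\alpha$ on $[0,1]^d$ with $\alpha>d/2$. Indeed, $\mathcal H_\alpha$ is bounded in the Sobolev space $W_2^s$ for $d/2<s<\alpha$, and evaluation at $x$ is a bounded functional on $W_2^s$ which is Hölder continuous in $x$.

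A *converter with burn-in $m$* first takes at most $m$ observations at fixed points. Afterwards, at step $k$, it receives $x_k$ from the design rule, observes one response $X_k$ at that point, and immediately returns a *pseudovalue* $Y_k$. It may use auxiliary randomization, but it knows neither $\theta$ nor the rule. The rule sees the $Y_k$'s in place of the $X_k$'s. The *error* of a converter with respect to a family $(Q_\vartheta)$ is

$$\Delta=\sup_{\theta\in\Theta}\ \sup_{\text{rules}}\ \Big\|\mathcal L\big((x_k,Y_k)_{k\ge1}\big)-\mathbb Q_\theta\Big\|_{TV},$$

where $\mathbb Q_\theta$ is the law produced by the same rule when the responses really have the laws $Q_{\theta(x_k)}$. If $\Delta$ is small, every sequential procedure designed for $Q$ can be run on the actual data.

Recursive pseudovalues for model (2), with an ordered design on $[0,1]$, were studied by Belitser and Korostelev, [4]. Belitser, [3], used the estimator of Belitser and van de Geer, [5], to free them from the unknown $f_0$, and expanded them as signal plus binomial noise plus rest terms. These rest terms have to be controlled anew for each estimation method. Remarks 6 and 7 of [3] raise this issue for adaptive methods and for multivariate signals.

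Reductions valid for all methods at once belong to the theory of asymptotic equivalence; see Brown and Low, [7], Grama and Nussbaum, [11], [12], and Reiß, [19]. For unknown heavy-tailed noise, see Brown, Cai and Zhou, [6], and Cai and Zhou, [9]. In these papers the design does not react to the responses, and the sample is transformed as a whole. Lou, Bresler and Pananjady, [18], transform single observations, with a variance inflation that grows with the required accuracy.

Exact comparison of sequential experiments was studied by Greenshtein, [13]. The Gaussian approximations for adaptive designs that we know of are weak limit theorems for finitely many parameters in a shrinking neighborhood; see Hirano and Porter, [14], Kuang and Wager, [17], and Adusumilli, [1]. Non-anticipating couplings of two given processes, as in Bartl et al., [2], involve no unknown parameter.

We construct a converter whose error tends to zero as $m\to\infty$ whenever $P$ has more Fisher information than $Q$, however small the excess (Theorem 1). The approximation is global and nonparametric, holds in total variation, and has no time horizon. Theorem 2 is the corresponding result for model (2), and Proposition 1 shows that its smoothness threshold and noise level are sharp.

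The construction rests on a Gaussian estimator of $\theta$ which is never shown to the design rule. It takes part in each conversion and comes out of it slightly more precise. Catalysts of this sort are familiar in other comparison problems; see Jonathan and Plenio, [16], and Farooq et al., [10].

## 2 Two preliminary recursive estimators

Write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that $H^2\le\|P-Q\|_{TV}\le\sqrt2H$.

In order to cover responses such as $\operatorname{sign}(X_k-t)$, we let the law in (1) depend also on a *guess* $t\in J$, announced by the converter beforehand, and denote it by $P_{\vartheta,t}$. The family is called *regular* if there are scores $\ell_t$ and a constant $B$ such that:

R1. under $P_{t,t}$ we have $E\ell_t=0$, $Ee^{|\ell_t|/B}\le2$ and $I(t):=E\ell_t^2\ge1/B$;

R2. $H(P_{t+\delta,t},\tilde P_{\delta,t})\le B\delta^2$ for $|\delta|\le1/(2B)$ and $t+\delta\in J$, where $d\tilde P_{\delta,t}\propto e^{\delta\ell_t}dP_{t,t}$.

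Smoothly parametrized exponential families are regular, and so are the Cauchy, Student and logistic location families. For the observed family we also assume:

R3. from $j$ responses at a point $x$ one can estimate $\theta(x)$ with mean square error at most $B/j$.

The target family $Q$ is regular and does not depend on the guess. We write $\ell^P_t,\ell^Q_t$ and $I_P,I_Q$ for the scores and informations, and suppose that, for some $\eta>0$,

$$I_P(t)\ge I_Q(t)+3\eta,\qquad t\in J. \tag{3}$$

The letters $c,C$ denote positive constants depending only on $J$ and on the constants in the assumptions. We may assume that $m$ is large.

The burn-in is used as follows. Put $r=m^{-1/(2D+3)}$ and let $z_1,\dots,z_N$ be the values of $\pi_r$. From $\lfloor m/N\rfloor$ responses at $z_i$, form an estimate $\tilde\theta_i\in J$. By R3,

$$E\sum_i(\tilde\theta_i-\theta(z_i))^2\le CN^2/m\le Cr^3.$$

Hence the event $\Omega_0$ that this sum is at most $r^2$ has probability at least $1-Cr$. For $\pi_rx=z_i$, let $\mathbf e_i$ be the $i$-th unit vector of $\mathbb R^N$ and define

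$$\theta_0(x)=\tilde\theta_i,\qquad \Phi(x)=\frac1{\sqrt2}\Big(\mathbf e_i,\ \frac{\varphi(x)-\varphi(z_i)}r\Big).$$

Then $0<|\Phi(x)|\le1$. With $u=\sqrt2\big((\theta(z_i)-\tilde\theta_i)_{i\le N},\,rw\big)$ we have, on $\Omega_0$,

$$\theta(x)=\theta_0(x)+\langle u,\Phi(x)\rangle,\qquad |u|\le\rho:=2Rr. \tag{4}$$

From now on we condition on a burn-in sample in $\Omega_0$.

The first estimator supplies the guesses $t_k$. It is *public*, in that it uses only $\theta_0$ and $x_1,Y_1,\dots,Y_{k-1},x_k$. It follows the defensive forecasting method of Vovk, Takemura and Shafer, [21].

Let $\psi_t$ be the score $\ell^Q_t$ clipped at $\pm T$, centered under $Q_t$ and divided by $2T$. Then $|\psi_t|\le1$. By R1 we can fix $T$ and $0<\kappa\le1$ such that $\int\psi_t\ell_t^Q\,dQ_t\ge2\kappa$ for all $t$.

For $j\ge0$ put $\varepsilon_j=2^{-j}\rho$, and let $\mathcal F_j$ be a smallest $\varepsilon_j$-net of $\Theta$ in the uniform norm. Give each pair $(j,F)$, $F\in\mathcal F_j$, the initial capital $2^{-j-1}/|\mathcal F_j|$. At step $k$, let $F_k$ be the point nearest to $F(x_k)$ in the interval

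$$J_k=J\cap[\theta_0(x_k)-\rho,\ \theta_0(x_k)+\rho].$$

The stake of the pair $(j,F)$ against a guess $t$ is

$$\lambda_{j,F}(t)=\frac{\kappa\varepsilon_j}2\,s\Big(\frac{F_k-t}{\varepsilon_j}\Big),\qquad s(y)=\operatorname{sign}(y)\min\{1,(|y|-2)_+\}.$$

The sum of the stakes, weighted by the current capitals, is continuous in $t$. It is nonnegative at the left end of $J_k$ and nonpositive at the right end. Let $t_k$ be its smallest zero in $J_k$. Once $Y_k$ is known, multiply the capital of $(j,F)$ by $1+\lambda_{j,F}(t_k)\psi_{t_k}(Y_k)$. The capitals stay positive and their sum stays equal to one.

Put $\delta_k=\theta(x_k)-t_k$. By (4), $\theta(x_k)\in J_k$, so $|\delta_k|\le2\rho$.

**Lemma 1** *Fix $C_0$. Suppose that the conditional law of $Y_k$ given $x_1,Y_1,\dots,x_k$ is always within Hellinger distance $C_0\delta_k^2$ of $Q_{\theta(x_k)}$. Then, for large $m$ and every design rule,*

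$$E\sum_{k=1}^\infty\delta_k^4\le Cr^{2/(D+2)}.$$

The second estimator is *hidden*. It is a sequence $W_k$ of estimates of the vector $u$, started from a vector $W_0$ with independent $N(0,r)$ coordinates. With $\Phi_k=\Phi(x_k)$, set

$$\Sigma_k=\Big(r^{-1}\mathrm{Id}+\eta\sum_{i\le k}\Phi_i\Phi_i^\top\Big)^{-1},\qquad M_k=\frac1{\langle\Phi_k,\Sigma_{k-1}\Phi_k\rangle},$$

$$U_k=\theta_0(x_k)+\langle W_{k-1},\Phi_k\rangle,\qquad W_k=W_{k-1}+(U_k'-U_k)M_k\Sigma_{k-1}\Phi_k. \tag{5}$$

The new value $U_k'$ is defined in the next section. The product $\langle W_{k-1},\Phi_k\rangle$ is the sum of the coordinate series, and zero if that series diverges. Under the Gaussian laws used below it converges almost surely.

**Lemma 2** *For every sequence of design points, $M_k\ge1/r$. For each $c>0$ there is a $C$, independent of the sequence, such that $\sum_{k\ge1}e^{-cM_k}\le Cr$.*

## 3 Pseudovalues

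We describe one step and drop the index $k$. The guess $t$, the precision $M$, the hidden value $U$ and the response $X$ are given. Let $\gamma_s$ be the $N(0,s)$ density. Let $\mu$ and $\nu$ be the laws of $\ell^P_t$ under $P_{t,t}$ and of $\ell_t^Q$ under $Q_t$. Put

$$a=I_P(t)-I_Q(t)-2\eta\ge\eta,\qquad M'=M+2\eta,\qquad g=\gamma_{M'}*\nu,$$

$$\chi(y)=\int(y-s)_+\,(\mu-\nu*\gamma_{a+2\eta})(ds),\qquad b_0=\frac{\gamma_{M-a/2}*\chi}{g}.$$

For a small constant $c_1$, let $b$ be the continuous function which equals $b_0$ on $[-c_1M,c_1M]$ and is constant on either side of this interval. Define

$$\Lambda(v',v)=g(v')\big[\gamma_a(v-v')+b(v')\gamma_{a/2}''(v-v')\big]. \tag{6}$$

The pseudovalue $Y$ and the new hidden value $U'$ are produced as follows.

1. Put $V=M(U-t)+\ell_t^P(X)$.
2. Draw $V'$ from the density proportional to $\Lambda(\cdot,V)$.
3. Draw $(G,Y)$ from the law $N(0,M')\otimes Q_t$ conditioned on $G+\ell_t^Q(Y)=V'$.
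4. Put $U'=t+G/M'+\zeta$, with an independent $\zeta\sim N\big(0,\ \frac1{M+\eta}-\frac1{M'}\big)$.

Thus a score from $P$ is added to a Gaussian variable of large variance, and a score from $Q$ is taken out of the sum. Step 2 spends some information on removing the difference in shape between the two sums. Together with Section 2, this defines the converter. Let

$$\omega_m=r^{1/(D+2)}=m^{-1/((D+2)(2D+3))}.$$

**Theorem 1** *Let $\Theta$ satisfy F1 and F2. Let $P$ and $Q$ be regular, let $P$ satisfy R3, and assume (3). Then the above converter has error $\Delta\le C\omega_m$. Moreover, uniformly over $\theta\in\Theta$ and all design rules,*

$$\Pr\Big\{\sum_{k\ge1}\delta_k^4>\omega_m\Big\}\le C\omega_m. \tag{7}$$

We need two more lemmas. All four are proved in Section 4.

**Lemma 3** *The constants $c_1$ and $M_0$ can be chosen so that $\Lambda>0$ for $M\ge M_0$ and the following holds. Let $M\ge M_0$, $\vartheta=t+\delta\in J$ and $|\delta|\le c$. Let $\Gamma(U)$ be the law of $(U',Y)$ given $U$, when $X\sim P_{\vartheta,t}$ independently of $U$. Then there is a Markov kernel $\Gamma^*$, depending on $\vartheta$, such that for $U\sim N(\vartheta,1/M)$:*

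*(a) if $(U',Y)$ is drawn from $\Gamma^*(U)$, then $U'$ and $Y$ are independent, $U'\sim N(\vartheta,1/(M+\eta))$, and $H(\mathcal L(Y),Q_\vartheta)\le C\delta^2$;*

*(b) $EH^2(\Gamma(U),\Gamma^*(U))\le C(\delta^4+e^{-cM})$.*

It is essential that (b) compares the laws *given* $U$. A bound on the unconditional laws would lead, by the triangle inequality, to the sum $\sum\delta_k^2$, which diverges in general. The conditional bound lets us add squared distances, by the following standard inequality (cf. Jacod and Shiryaev, [15], Section V.4).

**Lemma 4** *Let $\mathbb P$ and $\mathbb P^*$ be two laws of a random sequence. Let $H_k$ be the Hellinger distance between the two conditional laws of its $k$-th term given the preceding ones. Then $\|\mathbb P-\mathbb P^*\|_{TV}\le3\big(E^*\sum_kH_k^2\big)^{1/2}$.*

**Proof of Theorem 1.** Fix $\theta$, the rule, and a burn-in sample in $\Omega_0$. Let $\mathbb P$ be the law of $W_0,x_1,(U_1',Y_1),x_2,\dots$. Define an auxiliary law $\mathbb P^*$ by two changes: $W_0\sim N(u,\Sigma_0)$, and every step uses $\Gamma^*$ with $\vartheta=\theta(x_k)$ instead of $\Gamma$. Lemma 3 applies because $M_k\ge1/r$ and $|\delta_k|\le2\rho$.

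We claim that under $\mathbb P^*$

$$\mathcal L(W_k\mid x_1,Y_1,\dots,x_k,Y_k)=N(u,\Sigma_k). \tag{8}$$

Suppose this holds for $k-1$. The rule does not see $W_{k-1}$, so we may also condition on $x_k$. This fixes $t_k$, $M_k$ and $h=M_k\Sigma_{k-1}\Phi_k$. By (4), $U_k\sim N(\theta(x_k),1/M_k)$. The Gaussian vector $W_{k-1}-U_kh$ is uncorrelated with $U_k$, hence independent of it, and therefore independent of $(U_k',Y_k)$.

By Lemma 3(a), $W_k=(W_{k-1}-U_kh)+U_k'h$ is then independent of $Y_k$. It is Gaussian with mean $u$ and covariance

$$\Sigma_{k-1}-\Big(\frac1{M_k}-\frac1{M_k+\eta}\Big)hh^\top=\big(\Sigma_{k-1}^{-1}+\eta\Phi_k\Phi_k^\top\big)^{-1}=\Sigma_k.$$

This proves (8).

It follows that, under $\mathbb P^*$, the law of $Y_k$ given $x_1,Y_1,\dots,x_k$ is within Hellinger distance $C\delta_k^2$ of $Q_{\theta(x_k)}$. Lemma 1 gives

$$E^*\sum_k\delta_k^4\le C\omega_m^2. \tag{9}$$

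By Lemma 4 and (9), the $\mathbb P^*$-law of $(x_k,Y_k)_{k\ge1}$ is within $C\omega_m$ of $\mathbb Q_\theta$.

The squared Hellinger distance between the two laws of $W_0$ is at most $|u|^2/(8r)\le Cr$. By (8) we can apply Lemma 3(b) at each step. Lemmas 4 and 2 then yield

$$\|\mathbb P-\mathbb P^*\|_{TV}^2\le Cr+CE^*\sum_k\big(\delta_k^4+e^{-cM_k}\big)\le C\omega_m^2.$$

Adding the probability that $\Omega_0$ fails, we obtain $\Delta\le C\omega_m$. The last display, (9) and Markov's inequality give (7). □

**Corollary 1** *Let $\Theta$ satisfy F1 and F2. Let two regular families, neither depending on the guess, satisfy R3 and have the same Fisher information. Fix $0<\varepsilon<1$. Then either model can be converted into the other with error at most $C_\varepsilon\omega_m$, provided that at each step the observation is repeated with probability $\varepsilon$.*

**Proof.** Regard the one or two observations as a single response, whose score is the sum of their scores. Its information is $(1+\varepsilon)I(t)$, and R1 and R3 hold with a larger $B$. Exponential tilting changes the probability of a repetition by $O(\delta^2)$, so R2 holds too. Apply Theorem 1. □

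**Remark 1** Consider Bernoulli responses with success probability $\sin^2(\vartheta/2)$, Poisson responses with mean $\vartheta^2/4$, Cauchy noise with scale $2^{-1/2}$, and standard Gaussian noise. For $J\subset(0,\pi)$ all four have information one. Suppose a sequential procedure achieves some goal in $n$ steps in one of these models. Then the goal is achieved in each of the others with at most $m+(1+\varepsilon)n$ observations on average. The probability of success drops by at most $C_\varepsilon\omega_m$, whatever $n$ is.

We now turn to unknown noise.

**Theorem 2** *Consider model (2) under N1, N2, F1 and F2, and let $\sigma>1/(2p)$. There is a converter with burn-in $m$, not depending on the noise distributions, whose error with respect to $Q_\vartheta=N(\vartheta,\sigma^2)$ is at most $C\omega_m^{1/4}$, uniformly over these distributions.*

Consequently, on an extended probability space there are independent standard Gaussian variables $Z_k$ such that, with probability at least $1-C\omega_m^{1/4}$,

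$$Y_k=\theta(x_k)+\sigma Z_k\qquad\text{for all }k\ge1.$$

**Proof of Theorem 2.** By N2, the densities are bounded by $\sqrt{L_\xi}$. For $0<y\le p/L_\xi$, each of the conditional probabilities of $\xi_k>y$ and $\xi_k<-y$ is at most $(1-py)/2$. By the Azuma–Hoeffding inequality, the sample median projected onto $J$ satisfies R3. We use it for the burn-in and condition on $\Omega_0$ as before.

Let $P_{\vartheta,t}$, for $|\vartheta-t|\le1/(4p)$, be the law on $\{-1,1\}$ with mean $2p(\vartheta-t)$. It is regular with information $4p^2>\sigma^{-2}$, and no other pairs $(\vartheta,t)$ occur on $\Omega_0$. We run the converter of Theorem 1 for this family on the responses

$$S_k=e_k\operatorname{sign}(X_k-t_k).$$

Here $e_k$ is an auxiliary random sign with conditional mean $p/\hat f_k$. As in [3], $\hat f_k$ is a window estimate of $f_0$: we put $\hat f_1=p$ and

$$\hat f_k=\max\Big\{p,\ \frac1{k-1}\sum_{i<k}\frac{i^{1/3}}2\,\mathbf 1\{|X_i-t_i|\le i^{-1/3}\}\Big\}.$$

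The conditional mean of $\operatorname{sign}(X_k-t_k)$ is within $L_\xi\delta_k^2$ of $2f_0\delta_k$. Hence the conditional law of $S_k$ is at Hellinger distance $H_k$ from $P_{\theta(x_k),t_k}$, where

$$H_k^2\le C\big(\delta_k^4+\delta_k^2(\hat f_k-f_0)^2\big).$$

The $i$-th summand in $\hat f_k$ is bounded by $i^{1/3}$ and has conditional variance at most $Ci^{1/3}$. Its conditional mean is within $L_\xi(|\delta_i|+i^{-1/3})$ of $f_0$. By Rosenthal's inequality for martingales,

$$|\hat f_k-f_0|\le\frac Ck\sum_{i<k}|\delta_i|+A_k,\qquad EA_k^4\le Ck^{-4/3}.$$

Let $\tau$ be the first $k$ with $\sum_{i\le k}\delta_i^4>\omega_m$. The event $\{\tau=k\}$ is decided before $X_k$ is drawn. Hardy's inequality gives $E\sum_{k<\tau}(\hat f_k-f_0)^4\le C$. By the Cauchy–Schwarz inequality,

$$E\sum_{k<\tau}H_k^2\le C\omega_m^{1/2}.$$

Call a step *exact* if $S_k$ is drawn from $P_{\theta(x_k),t_k}$, and $X_k$ is then drawn from its true conditional law given $S_k$ and the past. Let $\mathbb P_1$ be the true law, $\mathbb P_2$ the law with all steps exact, and $\mathbb P_3$ the law with exact steps from $\tau$ on. Lemma 4, with expectation under $\mathbb P_3$, gives $\|\mathbb P_2-\mathbb P_3\|_{TV}\le C\omega_m^{1/4}$.

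The proof of Theorem 1 applies to $\mathbb P_2$. So, by (7),

$$\|\mathbb P_1-\mathbb P_3\|_{TV}\le\mathbb P_3\{\tau<\infty\}\le\mathbb P_2\{\tau<\infty\}+C\omega_m^{1/4}\le C\omega_m^{1/4}.$$

Under $\mathbb P_2$ the law of $(x_k,Y_k)_{k\ge1}$ is within $C\omega_m$ of $\mathbb Q_\theta$. The assertion follows. □

Both restrictions in Theorem 2 are needed, even when the noise law is known and the design is deterministic. Part (i) below is in the spirit of Brown and Zhang, [8]. The Laplace density in (ii) satisfies N1 and N2 if $L_\xi\ge2p^2$, and it is also covered by (i).

**Proposition 1** *Let $\Theta$ be a Hölder ball $\mathcal H_\alpha$ on $[0,1]^d$ centered at zero. Let the noises in (2) be independent with a known density $f$, and let $Q_\vartheta=N(\vartheta,\sigma^2)$. In each of the following cases there is a $c>0$ such that every converter, with any burn-in, has $\Delta\ge c$:*

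*(i) $\alpha\le d/2$, $\log f$ is Lipschitz, and $\sigma>0$ is arbitrary;*

*(ii) $f(y)=pe^{-2p|y|}$, $\sigma<1/(2p)$, and $\alpha$ is arbitrary.*

**Proof.** (i) Take $n\ge m$. Choose $n$ disjoint open cubes with side of order $n^{-1/d}$ which contain no burn-in point. Let their centers be the first $n$ design points. Put a smooth bump of height $e_ih$ in the $i$-th cube, where the $e_i$'s are independent random signs and $h=c_2n^{-1/2}$. Since $\alpha\le d/2$, this signal belongs to $\mathcal H_\alpha$ for small $c_2$.

Let $K$ be the Lipschitz constant of $\log f$. Given the burn-in sample and $(X_i,Y_i)_{i\le n}$, the $e_i$'s are independent and their means are at most $Kh$ in absolute value. Fix $T>K\sigma$, put $q(y)=\operatorname{sign}(y)\mathbf 1\{|y|>T\sigma\}$, and consider

$$\Xi=n^{-1/2}\sum_{i\le n}\big(e_iq(Y_i)-Kh|q(Y_i)|\big).$$

For the pseudovalues, $E\Xi\le0$ and $E\Xi^2\le1+4K^2c_2^2$. For Gaussian responses, $E\Xi^2\le C$ and, as $n\to\infty$,

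$$E\Xi\to2c_2\Big(\frac{\gamma_1(T)}\sigma-K\int_T^\infty\gamma_1\Big)\ge2c_2\gamma_1(T)\Big(\frac1\sigma-\frac KT\Big)>0.$$

The two laws of $(e_i,Y_i)_{i\le n}$ are within $\Delta$ in total variation. By the Cauchy–Schwarz inequality, the two means of $\Xi$ differ by at most $C\sqrt\Delta$. Hence $\Delta\ge c$.

(ii) Compare the signals $0$ and $n^{-1/2}$. The Fisher information of $f$ is $4p^2$, so the value of $H^2$ between the two laws of all observations up to step $n$ tends to $1-e^{-p^2/2}$. A converter cannot increase it. For $n$ Gaussian responses the value is $1-e^{-1/(8\sigma^2)}$, which is strictly larger. The triangle inequality for $H$ gives $\Delta\ge c$. □

**Remark 2** A converter built for a ball of smoothness $\alpha_0>d/2$ serves all smoother signals in that ball. Therefore any Gaussian method which adapts to smoothness keeps its guarantees in probability when applied to the pseudovalues, with no rest terms to examine. For expansions without rest terms, the condition on smoothness and dimension anticipated in Remark 7 of [3] is exactly $\alpha>d/2$.

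**Remark 3** After the burn-in, the converters of Theorems 1 and 2 observe at precisely the points requested by the rule. So a regret bound for a Gaussian bandit algorithm, valid with high probability at all times, holds also in model (2). The price is the regret of $m$ steps and an additional failure probability $C\omega_m^{1/4}$.

**Remark 4** We do not treat equal informations without repeated observations, so the fixed-design theorems of [11] and [12] are not special cases of ours. Total variation bounds do not control unbounded risks or probabilities much smaller than $\Delta$. The exponent in $\omega_m$ has not been optimized, and the public estimator is not computationally efficient.

## 4 Proof of Lemmas

**Proof of Lemma 1.** We first bound $|\mathcal F_j|$ by the perceptron argument (cf. Zhang, [22]). For $\varepsilon=\varepsilon_j\le1$, put $y=\varepsilon^{2/(D+2)}$ and $y'=\varepsilon/(4R)\le y$. Up to an error $\varepsilon/4$,

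$$\theta(x)=\theta(\pi_yx)+\langle w,\phi(x)\rangle,\qquad\phi(x)=\varphi(\pi_{y'}x)-\varphi(\pi_yx).$$

Rounding the first term to accuracy $\varepsilon/4$ leaves at most $(C/\varepsilon)^{(A/y)^D}$ possibilities.

The map $\phi$ has at most $C\varepsilon^{-2D}$ values, each of length at most $2y$. Start from $w'=0$. As long as $|\langle w-w',\phi(x)\rangle|>\varepsilon/4$ for some $x$, add $\pm\varepsilon\phi(x)/(16y^2)$ to $w'$, with the sign of this inner product. Each step lowers $|w-w'|^2$ by at least $\varepsilon^2/(64y^2)$, so there are at most $64R^2y^2/\varepsilon^2$ steps. Counting the possible vectors $w'$, we get

$$\log|\mathcal F_j|\le C\big(y^{-D}+y^2\varepsilon^{-2}\big)\log(2/\varepsilon)\le C\varepsilon_j^{-2+2/(D+2)}. \tag{10}$$

Let $E_k$ denote expectation given $x_1,Y_1,\dots,x_k$. By R1, R2 and the hypothesis of the lemma,

$$E_k\psi_{t_k}(Y_k)=\delta_k\int\psi_{t_k}\ell^Q_{t_k}\,dQ_{t_k}+O(\delta_k^2).$$

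For large $m$ this quantity has the sign of $\delta_k$ and absolute value at least $\kappa|\delta_k|$.

Choose $F\in\mathcal F_j$ within $\varepsilon_j$ of $\theta$. Since $\theta(x_k)\in J_k$, we also have $|F_k-\theta(x_k)|\le\varepsilon_j$. Put $s_k=s((F_k-t_k)/\varepsilon_j)$. If $s_k\ne0$, then $\delta_k$ has the sign of $s_k$ and $|\delta_k|>\varepsilon_j$. If $|\delta_k|>4\varepsilon_j$, then $|s_k|=1$. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain

$$E_k\log\big(1+\lambda_{j,F}(t_k)\psi_{t_k}(Y_k)\big)\ge\frac{\kappa^2\varepsilon_j^2}4|s_k|\ge\frac{\kappa^2\varepsilon_j^2}4\mathbf 1\{|\delta_k|>4\varepsilon_j\}.$$

The capital of $(j,F)$ never exceeds one. Therefore

$$E\,\#\{k:|\delta_k|>4\varepsilon_j\}\le C\varepsilon_j^{-2}\big(j+1+\log|\mathcal F_j|\big).$$

Every nonzero $|\delta_k|$ lies in $(4\varepsilon_j,8\varepsilon_j]$ for some $j\ge0$. By (10),

$$E\sum_k\delta_k^4\le C\sum_{j\ge0}\varepsilon_j^2\big(j+1+\log|\mathcal F_j|\big)\le C\rho^{2/(D+2)}.\qquad\square$$

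**Proof of Lemma 2.** Since $\Sigma_{k-1}\le r\,\mathrm{Id}$ and $|\Phi_k|\le1$, we have $M_k\ge1/r$.

Fix an integer $j\ge1$ and put $r'=r/(2\sqrt j)$. Partition $\mathcal X$ according to the values of $\pi_r$ and $\pi_{r'}$. There are at most $Cr^{-2D}j^{D/2}$ cells, and $\Phi$ varies by at most $j^{-1/2}$ on each of them. If the cell of $x_k$ contains $j$ earlier design points, then for every vector $y$

$$\langle y,\Phi_k\rangle^2\le\frac2j\Big(\sum_{i<k}\langle y,\Phi_i\rangle^2+|y|^2\Big)\le\frac2{\eta j}\langle y,\Sigma_{k-1}^{-1}y\rangle,$$

because $1/r\ge\eta$ for large $m$. Taking $y=\Sigma_{k-1}\Phi_k$ gives $M_k\ge\eta j/2$. Hence

$$\#\{k:M_k<\eta j/2\}\le Cr^{-2D}j^{1+D/2}.$$

Summing over $j$, we get $\sum_ke^{-cM_k/2}\le Cr^{-2D}$. Thus $\sum_ke^{-cM_k}\le Cr^{-2D}e^{-c/(2r)}\le Cr$. □

**Proof of Lemma 3.** *The function $b$.* By R1, $\eta\le a\le2B^2$. The laws $\mu$ and $\nu*\gamma_{a+2\eta}$ have exponential tails and the same mean and variance. Consequently,

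$$\chi''=\mu-\nu*\gamma_{a+2\eta},\qquad|\chi(y)|\le Ce^{-c|y|},\qquad\int\chi=0.$$

Put $\bar M=M-a/2$ and $\bar\nu=\nu*\gamma_{2\eta+a/2}$, so that $g=\gamma_{\bar M}*\bar\nu$. Then

$$b_0(v)=\frac{\int e^{(vy-y^2/2)/\bar M}\chi(y)\,dy}{\int e^{(vy-y^2/2)/\bar M}\,\bar\nu(dy)}.$$

By Jensen's inequality, the denominator is at least $1/2$ for large $M$. For $|v|\le cM$, both integrals are bounded and have derivatives $O(1/M)$. Moreover, $|b_0(0)|\le C/M$ because $\int\chi=0$. So for small $c_1$

$$\operatorname{Lip}(b)\le C/M,\qquad|b|\le C(c_1+1/M). \tag{11}$$

We have $|\gamma_{a/2}''|\le C\gamma_a$. Fix $c_1$ and $M_0$ so that $|b|\le1$ and the bracket in (6) is at least $\gamma_a(v-v')/2$. Then $\Lambda$ is a positive probability density.

*The law of $V'$.* Let $f=\gamma_M*\mu$, and let $\bar f(v)=\int\Lambda(v',v)\,dv'$. Since $g*\gamma_a=\gamma_M*\nu*\gamma_{a+2\eta}$,

$$f=g*\gamma_a+\gamma_M*\chi''=g*\gamma_a+(b_0g)*\gamma_{a/2}'',\qquad\bar f=g*\gamma_a+(bg)*\gamma_{a/2}''.$$

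The function $|b_0-b|g$ vanishes on $[-c_1M,c_1M]$. It is bounded by $\gamma_{\bar M}*|\chi|+g$, whose integral against $e^{c_1|v|}$ is at most $Ce^{c_1^2M/2}$. Hence, for $|\delta|\le c_1/4$,

$$\int e^{\delta v}|f-\bar f|\,dv\le Ce^{-3c_1^2M/4}e^{c_1^2M/2}=Ce^{-c_1^2M/4}. \tag{12}$$

Suppose for the moment that $X\sim\tilde P_{\delta,t}$. Since $M(U-t)\sim N(M\delta,M)$, the variable $V$ has density $e^{\delta v}f(v)/z$, with a normalizing constant $z\ge1$. Step 2 uses the transition density $\Lambda(v',v)/\bar f(v)$. By (12), the density of $V'$ is within $Ce^{-cM}$ in $L^1$ of

$$\frac1z\int e^{\delta v}\Lambda(v',v)\,dv=\frac{e^{a\delta^2/2}}z\,e^{\delta v'}g(v')\big(1+\delta^2e^{-a\delta^2/4}b(v')\big). \tag{13}$$

Notice that the perturbation in (13) is of order $\delta^2$. Let $g_\delta$ be the function (13) normalized to integrate to one. The law of $V'$ is within $Ce^{-cM}$ of $g_\delta$ in total variation.

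*The law of $(G,Y)$.* If Step 3 is applied to $V'\sim g_\delta$, then $(G,Y)$ has density proportional to

$$1+\delta^2e^{-a\delta^2/4}\,b\big(G+\ell_t^Q(Y)\big)$$

with respect to $N(M'\delta,M')\otimes\tilde Q_{\delta,t}$. Thus $Y$ has density $1+O(\delta^2)$ with respect to $\tilde Q_{\delta,t}$. By R2, $H(\mathcal L(Y),Q_\vartheta)\le C\delta^2$.

Given $Y$, the variable $G$ has a density $\varrho$ with respect to $N(M'\delta,M')$, and $\operatorname{Lip}(\varrho)\le C\delta^2/M$ by (11). Let $G^*$ be the conditional quantile transform of $G$ to this normal law. Then $G^*\sim N(M'\delta,M')$ is independent of $Y$.

Talagrand's inequality, [20], states that the mean square displacement under this transform is at most $2M'$ times the Kullback–Leibler divergence from the normal law. This divergence is at most the Gaussian variance of $\varrho$, which is at most $M'\operatorname{Lip}(\varrho)^2$ by the Gaussian Poincaré inequality. Therefore

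$$E(G-G^*)^2\le2M'^2(C\delta^2/M)^2\le C\delta^4. \tag{14}$$

*The kernel $\Gamma^*$.* We obtain $\Gamma^*$ from $\Gamma$ by three successive changes. For each of them we bound the expected squared Hellinger distance between the laws of $(U',Y)$ given $U$.

First, draw $X$ from $\tilde P_{\delta,t}$. By R2, this costs at most $B^2\delta^4$.

Second, after Step 2, replace $V'$ by a variable with density $g_\delta$, using the transition kernel of a maximal coupling. The value changes with probability at most $Ce^{-cM}$. Since $H^2$ is bounded by the total variation distance, the cost is at most $Ce^{-cM}$.

Third, use $G^*$ in place of $G$ in Step 4. Given $(U,G,Y)$, this shifts the mean of a normal law by $(G^*-G)/M'$, and the variance of that law is at least $\eta/M'^2$. By the joint convexity of $H^2$ and (14), the cost is at most $E(G-G^*)^2/(8\eta)\le C\delta^4$.

The triangle inequality gives (b). Under $\Gamma^*$, the variable $U'=t+G^*/M'+\zeta$ is $N(\vartheta,1/(M+\eta))$ and independent of $Y$. Together with the bound on $H(\mathcal L(Y),Q_\vartheta)$, this gives (a). □

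**Proof of Lemma 4.** It suffices to consider the first $n$ terms of the sequence. Put $h=E^*\sum_kH_k^2$. Let $L_k$ be the density, with respect to $\mathbb P^*$, of the absolutely continuous part of $\mathbb P$ on the first $k$ terms, with $L_0=1$. Under $\mathbb P^*$, the conditional mean of $\sqrt{L_k}$ given the past is $\sqrt{L_{k-1}}(1-H_k^2)$.

Let $\tau$ be the first $k$ with $L_k>4$, or $n$ if there is no such $k\le n$. Then

$$1-E^*\sqrt{L_\tau}=E^*\sum_{k\le\tau}\sqrt{L_{k-1}}\,H_k^2\le2h.$$

So the two laws of the sequence stopped at $\tau$ are within $2\sqrt h$ in total variation.

For the event $S=\{L_\tau>4\}$ we have $\mathbb P(S)\ge4\mathbb P^*(S)$, whence $\mathbb P^*(S)\le\frac23\sqrt h$. Outside $S$ we have $\tau=n$. Thus, for any event $F$ determined by the first $n$ terms,

$$\mathbb P^*(F)-\mathbb P(F)\le\mathbb P^*(F\setminus S)-\mathbb P(F\setminus S)+\mathbb P^*(S)\le3\sqrt h.\qquad\square$$
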